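# Simultaneous Selection of Fixed and Random Effects in Linear Mixed Models When No Candidate Covariance Is Correct

Claude

*Autonomous unpublished manuscript*

**Summary.** Penalized likelihood selection in mixed effects models is usually justified by assuming that some candidate covariance structure is true. We show that, for the fixed effects of a linear mixed model, this assumption can be dropped when every candidate fixed effect is also a candidate random effect. We assume a correct sparse linear mean, a sparse eigenvalue condition, independent clusters, and errors with six moments and a nondegenerate but unstructured covariance. Cluster sizes, the number and size of the fitted random effects, and the logarithm of the number $p$ of candidate fixed effects may grow as a small power of the number of clusters. Under a signal strength condition, the fixed effects are selected consistently with a penalty that involves neither the error covariance nor the cluster sizes. Suppose further that the errors have zero third moments and nondegenerate quadratic forms, or that the best approximating covariance is identified. Then a penalty of $(1+\eta)\log p$ per effect suffices as $p\to\infty$, its leading constant cannot be reduced below one, and unadjusted model-based intervals are asymptotically valid. In the first case the fitted covariance need not converge. By contrast, we give an example in which no penalty is consistent once the covariance structure is fixed in advance.

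**Key words:** Covariance misspecification; Extended BIC; Mixed effects selection; Penalized likelihood; Sandwich estimator.

## 1. Introduction

When a mixed effects model is fitted to clustered data, both its fixed and its random effects must usually be chosen from the data. Bondell, Krishna, and Ghosh (2010) and Ibrahim, Zhu, Garcia, and Guo (2011) proposed making the two choices together by penalized likelihood. Later developments include Fan and Li (2012), Hui, Müller, and Welsh (2017), and Thompson, Wand, and Wang (2025). Ibrahim et al. argued that simultaneous selection frees the analyst from assuming one part of the model in order to select the other. The supporting theory, however, takes one of the candidate models to be true. Serial correlation or unequal variances can make every candidate false, and a wrong covariance can inflate likelihood ratios by a factor as large as the cluster size. This concern underlies the debate over whether random effects should be selected at all (Gurka, Edwards, and Muller, 2011; Barr et al., 2013; Matuschek et al., 2017).

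Existing remedies modify the likelihood or replace it. They include sandwich variances (White, 1982; Liang and Zeger, 1986), penalized estimating equations (Wang, Zhou, and Qu, 2012), adjusted information criteria (Lv and Liu, 2014), cluster-robust penalty loadings (Belloni et al., 2016), and proxy covariances (Li, Cai, and Li, 2022). Among recent work on data-chosen weights, Young and Shah (2024) minimize a sandwich variance, Chaudhuri (2026) adds randomization when the optimal weights are not unique, and Zhou and Zhang (2026) study high-dimensional tests with a learned covariance. Methods for inference after selection in mixed models assume the covariance model (Claeskens, Reluga, and Sperlich, 2021; Kramlinger, Schneider, and Krivobokova, 2023).

The goal of this article is to show that the unmodified likelihood calibrates itself when the two kinds of effects are selected together. We work with independent clusters, a correct sparse linear mean, errors with six moments, and fits of moderate size. We make three contributions.

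First, we prove that sufficiently strong fixed effects are selected consistently from exponentially many candidates, with a penalty that does not depend on the true covariance.

Second, we show that the penalty can be lowered to the level of the extended BIC for independent errors (Chen and Chen, 2008), and that the usual intervals then remain valid. This needs either a condition on third and fourth moments or an identified best approximation to the covariance. Under the moment condition, the likelihood may have many distant and nearly tied maxima, and the fitted covariance may have no limit. No sample splitting is used, and the errors need not be symmetric or have a density.

Third, we show by example that this penalty cannot be lowered further, and that no choice of penalty can substitute for selecting the random effects.

The starting point is the observation of Chesher (1984) that the information matrix test is a score test for random coefficients; see also Lin (1997). We read it in reverse: if adding a random effect cannot improve the likelihood much, the information cannot be much overstated. The main difficulty is to control the dependence between the selected covariance and exponentially many test statistics. For this we combine the Lindeberg method for maxima (Chatterjee, 2005; Chernozhukov, Chetverikov, and Kato, 2013) with a quantitative form of the uniqueness of Gaussian maximizers (Kim and Pollard, 1990). The role of third moments is related to the symmetry argument of Kackar and Harville (1981).

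The Yale infant growth analysis of Ibrahim et al. illustrates what our results ask of the analyst. There, cocaine exposure was a candidate fixed effect but not a candidate random effect. Our guarantees require it to be both, even though it is constant within each child. Its random effect lets the variance differ between the exposure groups.

Section 2 describes the model and the selection procedure. Section 3 states the main results, Section 4 gives the two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Mixed Effects Selection under a Working Covariance

### 2.1 Model Formulation

For cluster $i=1,\dots,n$, let $y_i$ be an $n_i\times1$ response, and let $X_i$ and $Z_i$ be nonrandom $n_i\times p$ and $n_i\times q$ matrices. The data satisfy
$$y_i=X_i\beta^*+e_i,\qquad E(e_i)=0,\qquad \operatorname{Var}(e_i)=\Sigma_i ,$$
with independent $e_i$. All quantities may depend on $n$.

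The analyst fits the working model $y_i=X_i\beta+Z_i\Gamma b_i+\sigma\epsilon_i$, with independent standard normal $b_i$ and $\epsilon_i$. Write $D=\Gamma\Gamma^T$, $\theta=(D,\sigma^2)$, $V_i(\theta)=\sigma^2I+Z_iDZ_i^T$, and $P_i(\theta)=V_i(\theta)^{-1}$. Up to a constant, the working log-likelihood is
$$\ell(\beta,\theta)=-\frac12\sum_{i=1}^n\left\{\log\det V_i(\theta)+(y_i-X_i\beta)^TP_i(\theta)(y_i-X_i\beta)\right\}.$$
The parameter space is $\Theta=\{\theta: D\succeq0,\ \sigma^2\ge\sigma_0^2\}$, where the floor $\sigma_0\in(0,1]$ keeps $\ell$ bounded above. We do not assume that any $\theta$ gives $V_i(\theta)=\Sigma_i$.

Throughout, **the first $p$ columns of $Z_i$ are $X_i$**. We identify $v\in\mathbb R^p$ with $(v^T,0)^T\in\mathbb R^q$, so that $Z_iv=X_iv$.

### 2.2 Maximizing the Penalized Likelihood

Let $M_0$ index the fixed effects, if any, that are always retained. The candidate mean models are the sets $M$ with $M_0\subset M\subset\{1,\dots,p\}$ and $|M|\le s$. The true model $T=M_0\cup\{j:\beta_j^*\ne0\}$ is assumed to be a candidate. For $\beta$ supported on $M$, define
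$$\mathrm{PL}(M,\beta,\theta)=\ell(\beta,\theta)-\kappa|M|-J(D),\tag{1}$$
where $\kappa\ge0$ and the finite function $J\ge0$ are nonrandom.

The fixed effects thus carry a subset penalty. For the random effects, one may use the penalty of Ibrahim et al., $J(D)=n\sum_k\phi_{\lambda_k}(\|\gamma_k\|)$, where $\gamma_k$ is the $k$th row of $\Gamma$ and $\|\gamma_k\|=D_{kk}^{1/2}$. One may also use an AIC or BIC parameter count, or $J=0$.

A *fit* is any statistic $(\hat M,\hat\beta,\hat\theta)$ such that

- **(F1)** $\mathrm{PL}(\hat M,\hat\beta,\hat\theta)\ge\sup\mathrm{PL}-n^{1/3}$;
- **(F2)** $(\hat M,\hat\beta)$ maximizes $\mathrm{PL}(\cdot,\cdot,\hat\theta)$.

Condition (F1) permits any data-dependent choice among nearly optimal covariance structures. For example, let $s=p$, and choose $\hat\theta$ by the $\mathrm{IC}_Q$ criterion of Ibrahim et al. from a path that includes the unpenalized estimate. By the EM inequality, the loss in log-likelihood is at most $c_n/2$, where $c_n$ is the $\mathrm{IC}_Q$ penalty of the full model. After the fixed effects are refitted by (F2), condition (F1) holds with $J=0$ whenever $c_n/2+\kappa p\le n^{1/3}$.

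### 2.3 Model-Based and Sandwich Variances

Define
$$H(\theta)=\sum_iX_i^TP_iX_i,\qquad B(\beta,\theta)=\sum_iX_i^TP_i(y_i-X_i\beta)(y_i-X_i\beta)^TP_iX_i .$$
A set used as a subscript denotes a subvector or principal submatrix. For $c$ supported on $\hat M$, the model-based and sandwich variances of $c^T\hat\beta$ are
$$\mathrm{se}_{\rm mod}^2=c_{\hat M}^TH_{\hat M}^{-1}c_{\hat M},\qquad \mathrm{se}_{\rm sw}^2=c_{\hat M}^TH_{\hat M}^{-1}B_{\hat M}H_{\hat M}^{-1}c_{\hat M},$$
evaluated at the fit. We measure the signal missed by a candidate $M$ by
$$\Lambda_M=\min\{(\beta-\beta^*)^TH(\hat\theta)(\beta-\beta^*):\beta\text{ is supported on }M\}.$$

## 3. Theoretical Results

The first result holds for every data set.

**Theorem 1.** *Fix $\beta$, $\theta\in\Theta$, $v\in\mathbb R^p$, and $t>0$, and let $h_i=v^TX_i^TP_iX_iv$. If replacing $D$ by $D+tvv^T$ increases $\ell$ by at most $\Delta$, then*
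$$v^TBv\le\Big(1+t\max_ih_i\Big)\left(v^THv+2\Delta/t\right).\tag{2}$$
*In particular, if $D$ maximizes $\ell$ over all $D\succeq0$, then $B\preceq H$, with equality when $D$ is nonsingular.*

When the $h_i$ are of order one and $\Delta=o(n)$, inequality (2) gives $v^TBv\le\{1+o(1)\}v^THv$. An omitted random effect that would distort a standard error by a fixed factor is therefore worth order $n$ in log-likelihood. The usual penalties are far too small to exclude it.

For the asymptotic results, let $K=K_n$ satisfy $\log n\le K\le n^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant. For an integer $r=r_n\ge1$, define
$$\Theta_n=\{\theta\in\Theta:\ D\text{ has at most }r\text{ nonzero rows},\ \operatorname{tr}D\le K,\ \sigma^2\le K\}.$$
The event $\mathcal A_n=\{\hat\theta\in\Theta_n\}$ says that the fit is of moderate size, and it can be checked from the output. A statement holds *with high probability on $\mathcal A_n$* if the probability that $\mathcal A_n$ occurs and the statement fails tends to zero.

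Call $v\in\mathbb R^p$ *sparse* if it has at most $2s$ nonzero entries, and put $d(\theta,\theta')^2=\sum_i\|P_i(\theta)-P_i(\theta')\|_F^2$. We use the following assumptions.

**(C1)** The numbers $n_i$, $s$, $r$, $\kappa$, $\log q$, $\sigma_0^{-2}$, and the absolute entries of $Z_i$ are at most $K$. For sparse $v$, $\sum_i\|X_iv\|^2\ge n\|v\|^2/K$.

**(C2)** $E\|e_i\|^6\le K$ and $\Sigma_i\succeq I/K$.

**(C3)** $J(D+vv^T)-J(D)\le n^{3/4}$ for $\theta\in\Theta_n$ and sparse $v$ with $\|v\|\le1$.

**(C4)** At least one of the following holds.

- **(a)** $E(e_{ij}e_{ik}e_{il})=0$ for all $i,j,k,l$, and $\operatorname{Var}(e_i^TGe_i)\ge\|G\|_F^2/K$ for all $i$ and all symmetric $G$.
- **(b)** There is a nonrandom $\theta^\dagger\in\Theta_n$ with $J(D^\dagger)\le n^{3/4}$ such that, for all $\theta\in\Theta_n$,
$$E\ell(\beta^*,\theta^\dagger)-E\ell(\beta^*,\theta)\ge n^{-1/8}d(\theta,\theta^\dagger)^2-n^{3/4}.$$

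For large $n$, Assumption (C3) covers AIC and BIC counts, SCAD with $\lambda_k\le n^{-1/6}$, and the group LASSO with $\lambda_k\le n^{-1/3}$. Assumption (C4a) does not relate $\Sigma_i$ to the working model. It holds, for instance, for normal errors with any $\Sigma_i\succeq K^{-1/2}I$. Assumption (C4b) allows skewed errors and is a quantitative form of the identifiability condition of White (1982). It holds when the covariance model is correct at some $\theta^\dagger\in\Theta_n$ with $J(D^\dagger)\le n^{3/4}$; see Section A.4.

**Theorem 2.** *Assume (C1)–(C3), fix $\eta\in(0,1]$, and let $\kappa\to\infty$. Suppose that either*
$$\kappa\ge(1+\eta)(\log p+r\log q+8r^2\log n),\tag{3}$$
*or (C4) holds and*
$$\kappa\ge(1+\eta)\log p.\tag{4}$$
*Then every fit has the following properties with high probability on $\mathcal A_n$.*

*(i) False selections: $|\hat M\setminus T|\le(5/\eta)\,|T\setminus\hat M|$.*

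*(ii) Exact selection: $\hat M=T$ whenever*
$$\Lambda_M\ge(16/\eta)\,\kappa\,|T\setminus M|\quad\text{for every candidate }M.\tag{5}$$

Part (i) needs no condition on signal strength. It says that no spurious fixed effect is selected unless a real one is missed. Condition (5) holds if $(\beta_j^*)^2\ge16\kappa/(\eta\varphi)$ for all $j\in T\setminus M_0$, where $\varphi$ is the minimum of $v^TH(\hat\theta)v$ over sparse unit vectors.

Neither (3) nor (4) involves $\Sigma_i$ or $n_i$. Under (C4), the search over random effects also costs nothing, since (4) is the penalty needed for independent errors.

**Theorem 3.** *Assume (C1)–(C4), and let $c\neq0$ be nonrandom and supported on $T$. Every fit has the following properties.*

*(i) Coverage: for each $z>0$,*
$$\limsup_n P\left\{\mathcal A_n,\ \hat M=T,\ |c^T(\hat\beta-\beta^*)|>z\,\mathrm{se}_{\rm mod}\right\}\le2\{1-\Phi(z)\}.$$

*(ii) Asymptotic normality: if $P(\mathcal A_n,\hat M=T)\to1$, then $c^T(\hat\beta-\beta^*)/\mathrm{se}_{\rm sw}$ converges in distribution to $N(0,1)$, and $\mathrm{se}_{\rm sw}\le\{1+o_p(1)\}\mathrm{se}_{\rm mod}$.*

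*(iii) Information: under (C4b), with high probability on $\mathcal A_n$, $v^TH(\hat\theta)v=\{1+o(1)\}v^TH(\theta^\dagger)v$ uniformly over sparse $v$.*

By part (iii), when the covariance model is correct as described above, the standard errors and condition (5) agree asymptotically with those for a known covariance. No minimum size is required of the random effects. If all fixed effects are retained, then $\hat M=T$ automatically and no signal condition is needed.

The event $\mathcal A_n$ can be guaranteed by a stronger penalty on the random effects.

**Corollary 1.** *Assume (C1), (C2), (C4a), and (4), with $\kappa\to\infty$ and $r=\lfloor K\rfloor$. Suppose that $n_i$, $s$, $\sigma_0^{-1}$, $E\|e_i\|^2$, and the entries of $X_i$ are bounded, and that $n^{-1}\sum_i\|X_iv\|^2$ is bounded away from zero over sparse unit vectors. Let*
$$J(D)=n\lambda_n\sum_k\{1(\gamma_k\ne0)+\|\gamma_k\|\},\qquad\lambda_n\to0,\quad K\lambda_n^2\to\infty .$$
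*Then $P(\mathcal A_n)\to1$, and the conclusions of Theorems 2 and 3(i)–(ii) hold. In particular, there is a constant $C'$ such that $P(\hat M=T)\to1$ whenever $|\beta_j^*|\ge C'(\kappa/n)^{1/2}$ for all $j\in T\setminus M_0$.*

## 4. Two Examples

The first example shows that a larger penalty cannot substitute for the random effects. Let every cluster have size $m$, the multiple of four nearest to $(\log n)^3$. Let $w_1,w_2\in\{-1,1\}^m$ be orthogonal to each other and to the vector $\mathbf 1$. Set $X_i=(w_1,w_2)$, $M_0=\emptyset$, $s=2$, and
$$\beta^*=(0,\ n^{-1/2}m^{-1/4})^T,\qquad e_i\sim N(0,\ w_1w_1^T+\Psi_i),$$
where the $\Psi_i$ are any covariance matrices with eigenvalues in $[1,2]$.

**Proposition 1.** *In this example:*

*(i) If the working covariance is that of a random intercept model, and $\hat M$ maximizes $\ell-\kappa|M|$ at that covariance, then $P(\hat M=T)\to0$. This holds for every data-dependent choice of $\kappa$ and of the two variance components.*

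*(ii) If $Z_i=X_i$, $J=0$, $\sigma_0=1$, and $\kappa=\log n$, the maximizer of (1) has $P(\hat M=T)\to1$.*

The second example shows that the constant in (4) is the best possible.

**Proposition 2.** *Assume (C1)–(C3). Let $e_i\sim N(0,I)$, $\beta^*=0$, $M_0=\emptyset$, $s\ge1$, and $J(0)=0$. Suppose that $p\to\infty$ and that $\sum_iX_i^TX_i$ is diagonal. If $\kappa\le(1-\eta)\log p$ for a fixed $\eta>0$, then $\hat M\ne T$ with high probability on $\mathcal A_n$.*

## 5. Discussion

We have given a precise version of the claim that simultaneous selection protects against a wrong model. Under the assumptions of Section 3, the fixed effects can be selected and tested as though the fitted covariance were true. The practical requirement is that every covariate, including those constant within clusters, be eligible for a random effect with unrestricted correlations.

A selected random effect need not reflect real variation in a slope, since it may be standing in for serial correlation or unequal variances. We make no claim that the random effects themselves are recovered.

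Several questions remain open. We have not determined whether (C4) can be removed under the smaller penalty (4), and we have not optimized $c_0$. The guarantees are asymptotic in the number of clusters. They concern near-global maximizers and do not show that a given algorithm finds one. Finally, in generalized linear mixed models a wrong random effects specification can shift the fixed effects themselves (Heagerty and Kurland, 2001), so the results do not extend directly to those models.

## Appendix: Proofs

We write $x\lesssim y$ if $x\le K^Cy$ for an absolute constant $C$. Only finitely many such constants occur, and we choose $c_0$ so that each $K^C\le n^{1/100}$. Statements are for sufficiently large $n$.

### A.1 Proof of Theorem 1

Let $a_i=v^TX_i^TP_i(y_i-X_i\beta)$. The change in $D$ adds $t(X_iv)(X_iv)^T$ to $V_i$. By the rank-one formulas for the inverse and determinant, twice the increase in $\ell$ is
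$$\sum_i\left\{\frac{ta_i^2}{1+th_i}-\log(1+th_i)\right\}\ \ge\ \frac{t\,v^TBv}{1+t\max_ih_i}-t\,v^THv .$$
This proves (2). At a maximizer, take $\Delta=0$ and let $t\downarrow0$. If $D$ is nonsingular, small negative $t$ are also feasible, so the derivative $v^T(B-H)v$ at $t=0$ vanishes for every $v$. ∎

### A.2 Preliminary Bounds

Define
$$F(\theta)=\ell(\beta^*,\theta)-J(D),\qquad S(\theta)=\sum_iX_i^TP_ie_i,\qquad\Omega(\theta)=\operatorname{Var}S(\theta).$$
Then
$$\ell(\beta^*+\delta,\theta)=\ell(\beta^*,\theta)+\delta^TS(\theta)-\tfrac12\delta^TH(\theta)\delta.\tag{A1}$$
On $\Theta_n$ we have $\|V_i\|\lesssim1$ and $\|P_i\|\lesssim1$. By (C1) and (C2), for $|A|\le2s$ the eigenvalues of $H_A/n$ and $\Omega_A/n$ therefore lie in $[K^{-C},K^C]$.

*A finite net.* For each choice of $\min(r,q)$ rows, there are at most $2r^2$ free coordinates of $\theta\in\Theta_n$, each in $[-K,K]$. Cubes of side $n^{-3}$ thus cover $\Theta_n$ by at most $q^rn^{8r^2}$ cells. From each nonempty cell, choose a point of $\Theta_n$ at which $J$ is within 1 of its infimum over the cell. Call this set $\mathcal N$, and note that $\log|\mathcal N|\lesssim1$. Within a cell, each $P_i$ and $\log\det V_i$ varies by $\lesssim n^{-3}$. On $\mathcal A_n$, let $\tilde\theta$ be the chosen point of the first cell containing $\hat\theta$.

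*A good event.* Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors $Y_i\in\mathbb R^N$ satisfy
$$E\Big\|\sum_iY_i\Big\|_\infty^2\le C\log(2N)\sum_iE\|Y_i\|_\infty^2 .$$
Apply it over $\mathcal N$ and all coordinates, and then use Markov's inequality and $K\to\infty$. With probability tending to one, $\sum_i\|e_i\|^2\lesssim n$ and
$$|F(\theta)-EF(\theta)|+\|S(\theta)\|_\infty+\max_{j,k}|B_{jk}(\beta^*,\theta)-\Omega_{jk}(\theta)|\lesssim n^{1/2}\tag{A2}$$
for all $\theta\in\mathcal N$. The small size of the cells extends (A2) to $\Theta_n$. Let $\mathcal E$ be the intersection of this event with $\mathcal A_n$.

**Lemma 1.** *Assume (C1)–(C3). On $\mathcal E$,*
$$F(\tilde\theta)\ge\sup_\Theta F-2n^{1/3},\tag{A3}$$
*and, uniformly over $|A|\le2s$,*
$$\|B_A(\hat\beta,\hat\theta)-\Omega_A(\hat\theta)\|\lesssim n^{1/2},\qquad\Omega_A(\hat\theta)\preceq\{1+o(1)\}H_A(\hat\theta).\tag{A4}$$
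*Under (C4b), also $d(\tilde\theta,\theta^\dagger)^2\le3n^{7/8}$ on $\mathcal E$.*

*Proof.* The vector $\delta=\hat\beta-\beta^*$ is sparse. By (F2) and (A1), $\delta^TH\delta/2\le\delta^TS+\kappa s$ at $\hat\theta$. Hence (A2) gives $\|\delta\|\lesssim n^{-1/2}$ and $\ell(\hat\beta,\hat\theta)-\ell(\beta^*,\hat\theta)\lesssim1$.

Since $\sup\mathrm{PL}\ge\sup F-\kappa s$, condition (F1) gives $F(\hat\theta)\ge\sup F-n^{1/3}-K^C$. The choice of net gives $F(\tilde\theta)\ge F(\hat\theta)-2$. This proves (A3).

Replacing $\beta^*$ by $\hat\beta$ changes $B_A$ by $\lesssim\|\delta\|\sum_i\|e_i\|+n\|\delta\|^2\lesssim n^{1/2}$. With (A2), this proves the first part of (A4).

For a sparse unit vector $v$, conditions (F1) and (C3) allow us to apply Theorem 1 at the fit with $t=n^{-1/8}$ and $\Delta=2n^{3/4}$. Since $h_i\lesssim1$ and $n\lesssim v^THv$, we obtain
$$v^TB(\hat\beta,\hat\theta)v\le\{1+o(1)\}\,v^TH(\hat\theta)v\tag{A5}$$
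uniformly in $v$. The second part of (A4) follows.

Under (C4b), inequalities (A2) and (A3) and $J\ge0$ show that the left side of (C4b), evaluated at $\theta=\tilde\theta$, is at most $2n^{1/3}+J(D^\dagger)+K^Cn^{1/2}\le2n^{3/4}$. This gives the last claim. ∎

### A.3 Decoupling the Selected Covariance from the Test Statistics

Let $A\supset T$ with $|A|\le2s$, and let $L$ be a nonrandom matrix with $|A|$ columns and orthonormal rows. The generalized least squares estimate in model $A$, at a fixed $\theta$, estimates $L\beta_A^*$ with error $LH_A^{-1}S_A$. The true and model-based covariances of this error are
$$R_0=LH_A^{-1}\Omega_AH_A^{-1}L^T,\qquad R_1=LH_A^{-1}L^T .$$
Define
$$W(\theta)=R_0^{-1/2}LH_A^{-1}S_A,\qquad U(\theta)=R_1^{-1/2}LH_A^{-1}S_A .$$
We call $W$ a *standardized contrast*. It has mean zero and identity covariance at each fixed $\theta$. By (A4),
$$\|U(\hat\theta)\|\le\{1+o(1)\}\|W(\hat\theta)\|\quad\text{on }\mathcal E.\tag{A6}$$

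Write $W(\theta)=\sum_iC_i(\theta)e_i$. Between two points of $\Theta_n$, the matrices $H_A/n$ and $\Omega_A/n$ change by $\lesssim n^{-1/2}d(\theta,\theta')$, by the Cauchy–Schwarz inequality. The inverse and inverse square root have Lipschitz constants $\lesssim1$ on matrices with eigenvalues in $[K^{-C},K^C]$. Therefore
$$\|C_i(\theta)\|\lesssim n^{-1/2},\qquad\sum_i\|C_i(\theta)-C_i(\theta')\|_F^2\lesssim d(\theta,\theta')^2/n.\tag{A7}$$

**Lemma 2.** *Assume (C1)–(C3). Let $W_1,\dots,W_N$ be standardized contrasts, with $N\le2(p+1)^s$. Let $\xi_l$ be a standard normal vector with the dimension of $W_l$. Let $g_l$ be smooth real functions whose derivatives of orders one to three have norm at most $K$. Then*
$$E\Big[1_{\mathcal E}\max_lg_l\{W_l(\hat\theta)\}_+\Big]\le N_0\sum_lE\,g_l(\xi_l)_++o(1),$$
*where $N_0=q^rn^{8r^2}$ in general, and $N_0=1$ under (C4).*

*Proof.* By (A7) and the size of the cells, we may replace $\hat\theta$ by $\tilde\theta$. Choose a set $\mathcal N'$ and a number $\chi$ as follows.

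- In general, $\mathcal N'=\mathcal N$ and $\chi=0$.
- Under (C4a), $\mathcal N'=\mathcal N$ and $\chi=1$.
- Under (C4b), $\mathcal N'=\{\theta^\dagger\}\cup\{\theta\in\mathcal N:d(\theta,\theta^\dagger)^2\le3n^{7/8}\}$ and $\chi=0$.

Put $\rho=n^{5/12}$, add an index $l=0$ with $g_0=0$, and define
$$\psi_{\theta l}=\chi F(\theta)+\rho\, g_l\{W_l(\theta)\},\qquad \Pi=\max_{\theta\in\mathcal N',\,0\le l\le N}\psi_{\theta l}-\max_{\theta\in\mathcal N'}\psi_{\theta0}\ \ge0 .$$
By Lemma 1, on $\mathcal E$ we have $\tilde\theta\in\mathcal N'$ and
$$\rho\max_lg_l\{W_l(\tilde\theta)\}_+\le\Pi+2n^{1/3}.$$
It therefore suffices to bound $E\Pi/\rho$.

*Step 1: Gaussian replacement.* The functions $F(\theta)$ and $W_l(\theta)$ are affine in the independent centered vectors $Y_i=(e_i,\ e_ie_i^T-\Sigma_i)$. Let $Y_i'$ be independent centered Gaussian vectors with the same covariances. Write $F'$, $W_l'$, and $\Pi'$ for the quantities computed from them. By (C2), $E\|Y_i\|^3+E\|Y_i'\|^3\lesssim1$.

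Approximate either maximum in $\Pi$ by $\nu^{-1}\log\sum\exp(\nu\psi)$, with $\nu=n^{-1/3}$. The error is $\lesssim n^{1/3}$, because the logarithm of the number of terms is $\lesssim1$.

By (A7), the $k$th derivative of any $\psi$ with respect to $Y_i$ has norm $\lesssim n^{-(k-1)/2}$ for $k=1,2,3$. Along a unit direction in $Y_i$, the third derivative of the smoothed maximum is
$$\langle\partial^3\psi\rangle+3\nu\big\langle(\partial\psi-\langle\partial\psi\rangle)\,\partial^2\psi\big\rangle+\nu^2\big\langle(\partial\psi-\langle\partial\psi\rangle)^3\big\rangle,$$
where $\langle\cdot\rangle$ averages with weights proportional to $\exp(\nu\psi)$. Its absolute value is $\lesssim n^{-2/3}$.

Replace the $Y_i$ by the $Y_i'$ one at a time. In each Taylor expansion, the terms of order at most two have equal expectations, so each replacement costs $\lesssim n^{-2/3}$. Hence
$$|E\Pi-E\Pi'|\lesssim n^{1/3},$$
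which is $o(\rho)$. In the general case, bounding the maximum by a sum gives $E\Pi'/\rho\le|\mathcal N|\sum_lEg_l(\xi_l)_+$, and the claim follows.

*Step 2: Case (C4b).* Let $\Xi$ be the maximum of
$$n^{1/2}\|W_l'(\theta_1)-W_l'(\theta_2)\|/d(\theta_1,\theta_2)$$
over $l$ and over pairs in $\mathcal N'$ with $d>0$, or zero if there are no such pairs. Pairs with $d=0$ have equal contrasts. By (A7), each coordinate of these scaled differences is Gaussian with variance $\lesssim1$. The Gaussian maximal inequality gives $E\Xi^2\lesssim1$. Under (C4b), it follows that
$$E\Pi'/\rho\le E\max_lg_l\{W_l'(\theta^\dagger)\}_++K\sqrt3\,n^{-1/16}E\Xi\le\sum_lEg_l(\xi_l)_++o(1).$$

*Step 3: Case (C4a).* The third moments vanish, so $e_i$ and $e_ie_i^T$ are uncorrelated. The Gaussian process $F'$ is therefore independent of all the $W_l'$ and of $\Xi$, defined as in Step 2. Let $\theta_0$ be the first maximizer of $F'$ on $\mathcal N$. We claim that, for every $x\ge0$,
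$$E\max_{\theta\in\mathcal N}\{F'(\theta)-F'(\theta_0)+x\,d(\theta,\theta_0)\}\lesssim x^2n^{1/2}.\tag{A8}$$

We perturb $F'$ by an independent copy of its noise, a device familiar from the study of Gaussian maxima (Chatterjee, 2014). Write $F'=\mu+G$ with $G$ centered, and let $\bar G$ be an independent copy of $G$. Since $G+\sqrt t\,\bar G$ has the law of $\sqrt{1+t}\,G$,
$$E\max(F'+\sqrt t\,\bar G)-E\max F'\le\tfrac t2E\max G\lesssim t\,n^{1/2}.\tag{A9}$$

Condition on $F'$ and fix $\theta$. Put $a=F'(\theta)-F'(\theta_0)\le0$ and $\zeta=\bar G(\theta)-\bar G(\theta_0)$. By (C4a), $\operatorname{Var}\zeta\ge d(\theta,\theta_0)^2/(4K)$. Restricting the maximum to $\{\theta,\theta_0\}$, and then to the event $\zeta>0$, gives
$$E\{\max(F'+\sqrt t\,\bar G)\mid F'\}-F'(\theta_0)\ge E(a+\sqrt t\,\zeta)_+\ge\frac12\left\{a+\Big(\frac{t}{2\pi K}\Big)^{1/2}d(\theta,\theta_0)\right\}.$$
The bound is trivial if $\zeta$ is degenerate. Maximize over $\theta$, set $t=2\pi Kx^2$, take expectations, and use (A9). This proves (A8).

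Finally, because each $g_l$ is $K$-Lipschitz,
$$\Pi'\le\rho\max_lg_l\{W_l'(\theta_0)\}_++\max_\theta\{F'(\theta)-F'(\theta_0)+\rho K\Xi n^{-1/2}d(\theta,\theta_0)\}.$$
By independence, each $W_l'(\theta_0)$ is standard normal, and (A8) applies conditionally on $\Xi$. Thus
$$E\Pi'/\rho\le\sum_lEg_l(\xi_l)_++K^C\rho\,n^{-1/2},$$
and the last term is $K^Cn^{-1/12}=o(1)$. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For a candidate $M\ne T$, put
$$k_+=|M\setminus T|,\qquad k_-=|T\setminus M|,\qquad k=k_++k_-,\qquad A=M\cup T.$$
Let $(W_M^+,U_M^+)$ and $(W_M^-,U_M^-)$ be the statistics of Section A.3 for which $L$ extracts the coordinates in $M\setminus T$ and in $T\setminus M$, respectively. Empty vectors have norm zero and are omitted when Lemma 2 is applied.

Let $\kappa_1=\kappa/(1+3\eta/4)$. To both contrasts of $M$ assign the function
$$g(w)=(1+\|w\|^2)^{1/2}-(2\kappa_1k)^{1/2}.$$
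A standard normal vector $\xi$ of dimension at most $k$ satisfies $P(\|\xi\|>\sqrt k+x)\le e^{-x^2/2}$ for $x\ge0$. Integrating gives
$$Eg(\xi)_+\le2\exp\{-k(\sqrt{\kappa_1}-\sqrt2)^2\}.$$
At most $p^k$ candidates have a given $k$, so the bound in Lemma 2 is at most
$$4\sum_{k\ge1}\left[N_0\,p\exp\{-(\sqrt{\kappa_1}-\sqrt2)^2\}\right]^k+o(1).$$
Under either hypothesis of the theorem, $\log(N_0p)\le\kappa/(1+\eta)$. Since $\kappa\to\infty$, this bound tends to zero.

By Markov's inequality, with high probability on $\mathcal A_n$, we have $\|W_M^\pm(\hat\theta)\|\le(2\kappa_1k)^{1/2}+1$ for all $M\neq T$. With $\kappa_2=\kappa/(1+\eta/2)$, inequality (A6) then gives
$$\|U_M^\pm(\hat\theta)\|^2\le2\kappa_2k\quad\text{for all }M\ne T.\tag{A10}$$

Let $\ell_M$ be the maximum of $\ell(\cdot,\hat\theta)$ over model $M$. By (A1) and block inversion,
$$\ell_A-\ell_T=\tfrac12\|U_M^+\|^2,\qquad\ell_A-\ell_M=\tfrac12\|u+U_M^-\|^2 ,$$
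where $u=R_1^{-1/2}\beta^*_{T\setminus M}$ satisfies $\|u\|^2=\Lambda_M$. If $\hat M=M\ne T$, condition (F2) therefore implies
$$\kappa(k_+-k_-)\le\tfrac12\|U_M^+\|^2-\tfrac12\|u+U_M^-\|^2.\tag{A11}$$

Dropping the last term and using (A10) gives $\kappa(k_+-k_-)\le\kappa_2(k_++k_-)$. Hence $k_+\le\{(4+\eta)/\eta\}k_-$, which proves (i).

For (ii), take $\varepsilon=\eta/4$ in the inequality
$$\|u+U\|^2\ge\varepsilon\|u\|^2-\frac{\varepsilon}{1-\varepsilon}\|U\|^2 .$$
Since $(1+\eta/2)(1-\eta/4)>1$, conditions (5) and (A10) show that the right side of (A11) is at most
$$\frac{\kappa_2k}{1-\varepsilon}-\frac{\varepsilon\Lambda_M}2<\kappa k-2\kappa k_-=\kappa(k_+-k_-).$$
This contradicts (A11), so $\hat M=T$. ∎

*Proof of Theorem 3.* Take $A=T$ and $L=c_T^T/\|c\|$. On $\mathcal E\cap\{\hat M=T\}$, we have
$$c^T(\hat\beta-\beta^*)=\|c\|R_0(\hat\theta)^{1/2}W(\hat\theta).$$
On the same event, (A4) gives
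$$\|c\|R_0(\hat\theta)^{1/2}=\{1+o(1)\}\mathrm{se}_{\rm sw}\le\{1+o(1)\}\mathrm{se}_{\rm mod}.$$
For any fixed smooth $g:\mathbb R\to[0,1]$ with three bounded derivatives, Lemma 2 gives
$$E[1_{\mathcal E}\,g\{W(\hat\theta)\}]\le Eg(\xi)+o(1).$$

For (i), choose $g$ between the indicators of $\{|w|\ge z-\varepsilon\}$ and $\{|w|\ge z-2\varepsilon\}$, and let $\varepsilon\downarrow0$. For (ii), $P(\mathcal E)\to1$, so applying the bound to both $g$ and $1-g$ gives convergence in distribution. For (iii), Lemma 1 gives
$$\|H_A(\hat\theta)-H_A(\theta^\dagger)\|\lesssim n^{1/2}d(\hat\theta,\theta^\dagger)\lesssim n^{15/16}$$
on $\mathcal E$, for all $|A|\le2s$. This is negligible relative to the eigenvalues of $H_A(\theta^\dagger)$. ∎

*A correct covariance model satisfies (C4b).* Suppose that $\Sigma_i=V_i(\theta^\dagger)$. The left side of (C4b) equals $\frac12\sum(x-1-\log x)$, summed over the eigenvalues $x\lesssim1$ of all the matrices $\Sigma_i^{1/2}P_i(\theta)\Sigma_i^{1/2}$. Since $x-1-\log x\ge(x-1)^2/\{2\max(x,1)\}$ and $\Sigma_i\succeq I/K$, this sum is at least $K^{-C}d(\theta,\theta^\dagger)^2$.

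### A.5 Proof of Corollary 1

Here $C$ denotes constants that depend only on the bounds in the corollary. By Chebyshev's inequality, $\sum_i\|e_i\|^2\le Cn$ with probability tending to one. Compare the fit with $M=T$, $\beta=\beta^*$, $D=0$, and $\sigma^2=1$. Using $\log\det V_i\ge\log\|V_i\|-C$, condition (F1) gives
$$J(\hat D)+\tfrac12\sum_i\log\{\|V_i(\hat\theta)\|/\sigma_0^2\}\le Cn,$$
in which every term is nonnegative. Thus $\hat D$ has at most $C/\lambda_n$ nonzero rows, $\operatorname{tr}\hat D\le(C/\lambda_n)^2$, and $\hat\sigma^2$ is bounded. Hence $P(\mathcal A_n)\to1$.

The same inequality shows that at most $\varepsilon n$ clusters have $\|V_i(\hat\theta)\|>e^{2C/\varepsilon}$. For sparse unit $v$, the $\|X_iv\|^2$ are bounded and their average is bounded away from zero. Taking $\varepsilon$ small gives $v^TH(\hat\theta)v\ge n/C$, while $h_i\le C$.

Adding $tvv^T$ with $t\le1$ raises $J$ by at most $4sn\lambda_n$. Theorem 1, with $\Delta=4sn\lambda_n+n^{1/3}=o(n)$ and $t=(\Delta/n)^{1/2}$, now gives (A5). Assumption (C3) was used only to obtain (A5), so the preceding proofs apply. Finally, $\varphi\ge n/C$, so the stated signal strength implies (5). ∎

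### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\bar\beta_j=\sum_iw_j^Ty_i/(nm)$. Under a random intercept covariance, including covariate $j$ alone raises $\ell$ by $nm\bar\beta_j^2/(2\sigma^2)$. Here $\bar\beta_1$ is centered normal with variance at least $1/n$, while $\bar\beta_2=o_p(n^{-1/2})$. So $\{1\}$ is preferred to $T=\{2\}$ with probability tending to one. This proves (i).

For (ii), Assumptions (C1)–(C3), (C4a), and (4) hold with $K=(\log n)^{10}$, $r=2$, and $\eta=1$. Put $G=\sigma^2I_2+mD$, so that $H=nmG^{-1}$. Let $\hat Q$ be the sample covariance, with divisor $n$, of the vectors $X_i^Ty_i/\sqrt m$. Let $\hat\tau^2=O_p(1)$ be the mean square of the responses in the orthogonal complement of $w_1,w_2$. Then
$$-2\ell/n=\log\det G+\operatorname{tr}(G^{-1}Q_\beta)+(m-2)(\log\sigma^2+\hat\tau^2/\sigma^2),$$
where $Q_\beta=\hat Q+m(\beta-\bar\beta)(\beta-\bar\beta)^T$.

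The minimum over $G\succeq\sigma^2I$ is attained by raising any eigenvalue of $Q_\beta$ below $\sigma^2$ to $\sigma^2$. Hence $\hat G\preceq Q_{\hat\beta}+\hat\sigma^2I$. The minimum of the first two terms is nondecreasing in $\sigma^2$, so $\hat\sigma^2\le\max(1,\hat\tau^2)$.

Comparing with the full model in (F2) gives $m(\hat\beta-\bar\beta)(\hat\beta-\bar\beta)^T\preceq(4\kappa/n)\hat G$. Therefore $\hat G\preceq2(\hat Q+\hat\sigma^2I)$.

Since $\hat Q_{11}=O_p(m)$ and $\hat Q_{22}=O_p(1)$, both $\operatorname{tr}\hat D$ and $\hat G_{22}$ are $O_p(1)$. Thus $P(\mathcal A_n)\to1$. For $2\notin M$,
$$\Lambda_M\ge(\beta_2^*)^2/(H^{-1})_{22}=m^{1/2}/\hat G_{22},$$
which exceeds $16\kappa$ with probability tending to one. Theorem 2(ii) applies. ∎

*Proof of Proposition 2.* Assumption (C4b) holds with $\theta^\dagger=(0,1)$. Let $W_j$ and $U_j$ correspond to $A=\{j\}$. The errors are Gaussian, so the bound on $\Xi$ in Lemma 2 applies to the $W_j$ themselves. With Lemma 1, it gives $\max_j|W_j(\hat\theta)-W_j(\theta^\dagger)|=o_p(1)$ on $\mathcal E$.

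Because $\Omega(\theta^\dagger)=H(\theta^\dagger)$, Lemma 1 also gives $U_j(\hat\theta)=\{1+o(1)\}W_j(\hat\theta)$ uniformly in $j$. The $W_j(\theta^\dagger)$ are independent standard normal variables. Therefore
$$\max_j(\ell_{\{j\}}-\ell_\emptyset)=\tfrac12\max_jU_j(\hat\theta)^2=\{1+o_p(1)\}\log p$$
on $\mathcal E$. This exceeds $\kappa$ with high probability on $\mathcal A_n$, so (F2) excludes $\hat M=\emptyset$. ∎

## References

Barr, D. J., Levy, R., Scheepers, C., and Tily, H. J. (2013). Random effects structure for confirmatory hypothesis testing: Keep it maximal. *Journal of Memory and Language* **68**, 255–278.

Belloni, A., Chernozhukov, V., Hansen, C., and Kozbur, D. (2016). Inference in high-dimensional panel models with an application to gun control. *Journal of Business and Economic Statistics* **34**, 590–605.

Bondell, H. D., Krishna, A., and Ghosh, S. K. (2010). Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics* **66**, 1069–1077.

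Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chaudhuri, S. (2026). Targeted feasible generalized least squares. arXiv:2611.35281.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–771.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* **41**, 2786–2819.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* **52**, 865–872.

Claeskens, G., Reluga, K., and Sperlich, S. (2021). Post-selection inference for linear mixed model parameters using the conditional Akaike information criterion. arXiv:2109.10975.

Dümbgen, L., van de Geer, S. A., Veraar, M. C., and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly* **117**, 138–160.

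Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. *Annals of Statistics* **40**, 2043–2068.

Gurka, M. J., Edwards, L. J., and Muller, K. E. (2011). Avoiding bias in mixed model inference for fixed effects. *Statistics in Medicine* **30**, 2696–2707.

Heagerty, P. J. and Kurland, B. F. (2001). Misspecified maximum likelihood estimates and generalised linear mixed models. *Biometrika* **88**, 973–985.

Hui, F. K. C., Müller, S., and Welsh, A. H. (2017). Joint selection in mixed models using regularized PQL. *Journal of the American Statistical Association* **112**, 1323–1333.

Ibrahim, J. G., Zhu, H., Garcia, R. I., and Guo, R. (2011). Fixed and random effects selection in mixed effects models. *Biometrics* **67**, 495–503.

Kackar, R. N. and Harville, D. A. (1981). Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Communications in Statistics, Theory and Methods* **10**, 1249–1261.

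Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* **18**, 191–219.

Kramlinger, P., Schneider, U., and Krivobokova, T. (2023). Uniformly valid inference based on the Lasso in linear mixed models. *Journal of Multivariate Analysis* **198**, 105230.

Li, S., Cai, T. T., and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: A quasi-likelihood approach. *Journal of the American Statistical Association* **117**, 1835–1846.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Lin, X. (1997). Variance component testing in generalised linear models with random effects. *Biometrika* **84**, 309–326.

Lv, J. and Liu, J. S. (2014). Model selection principles in misspecified models. *Journal of the Royal Statistical Society, Series B* **76**, 141–167.

Matuschek, H., Kliegl, R., Vasishth, S., Baayen, H., and Bates, D. (2017). Balancing Type I error and power in linear mixed models. *Journal of Memory and Language* **94**, 305–315.

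Thompson, R., Wand, M. P., and Wang, J. J. J. (2025). Scalable subset selection in linear mixed models. arXiv:2506.20425.

Wang, L., Zhou, J., and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. *Biometrics* **68**, 353–360.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1–25.

Young, E. H. and Shah, R. D. (2024). Sandwich regression for accurate and robust estimation in generalized linear multilevel and longitudinal models. arXiv:2412.06119.

Zhou, J. and Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
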